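# Spectral Perturbation Sets the Exact Price of Layer Selection in Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning begins with a choice of layers. Rahimi Afzal et al. proposed making this choice from the neural tangent kernel (NTK), and measured each layer by the relative spectral perturbation $\eta$ that it causes. We show that $\eta$ determines exactly how well the choice can be made in polynomial time. A deterministic algorithm selects $\lceil(1+\eta)k\rceil$ layers whose regularized risk is no worse than that of the best $k$ layers. With only $k$ layers, it comes within a factor $1+\eta$ of the best risk. For every $\eta>0$, improving either constant, or any point of the tradeoff between them, is NP-hard. The algorithm extends to smooth convex losses and to sufficiently regularized nonlinear networks. Our results also determine the approximability of sparse least squares with condition number $\kappa$. The best $k$-sparse fit can be matched with $\lceil\kappa k\rceil$ variables, and no smaller constant is possible unless P = NP. This proves a conjecture of Axiotis and Sviridenko from P ≠ NP alone, with the sharp constant.

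## 1 Introduction

Large pretrained models are usually adapted by training a small part of their parameters. The part may consist of layers, attention heads, rank-one adapters or single weights, and its choice affects both cost and accuracy [2, 3]. Since the possible choices are too many to try, one would like a rule that finds a good one before training.

Rahimi Afzal, Esmaeilbeig, Soltanalian and Ohannessian [1] give this problem a mathematical form. They penalize the distance to the pretrained weights, as in [4], and bound the gap between fine-tuning and its linearization. In the linearized model, adding a layer adds a kernel $S$ to the current NTK $K$. They control the effect through $\eta=\|K^{-1/2}SK^{-1/2}\|$. Their algorithm then enumerates subsets of layers and scores each by a largest eigenvalue. It takes exponential time, does not use the labels, and is not shown to compete with the best subset. Recent work develops further diagnostics for layer placement [5] and parameter selection [6].

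In this paper, we ask how close an efficient rule can come to the best subset. The answer is a factor of exactly $1+\eta$.

With one parameter per layer, the problem is sparse regression. Let $\kappa$ denote a condition number, possibly restricted to sparse directions. Greedy methods match the best $k$ variables up to error $\delta$ using $O(\kappa k\log(1/\delta))$ variables [7, 8]. Liu and Barber [9] and Axiotis and Sviridenko [10] need only $O(\kappa k)$. At budget $k$, Das and Kempe [11] show that forward regression attains a $1-e^{-\lambda_0}$ fraction of the best $R^2$, where $\lambda_0$ is a smallest sparse eigenvalue of the correlation matrix.

Lower bounds have been less precise. The hardness results of [7, 12] do not control the conditioning. Axiotis and Sviridenko conjectured that no polynomial-time algorithm achieves sparsity $O(\kappa^{1-\gamma}k)$ for any $\gamma>0$. The closest result we know is by Lin, Mirrokni and Woodruff [13], who, as we recall it, derive this conjecture from a form of the Small-Set Expansion Hypothesis [14]. We assume only P ≠ NP and obtain the exact constant at every $\kappa>1$. Our contributions are the following.

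- We give a deterministic selection algorithm. With $s$ layers, it matches every set $C$ satisfying $\sum_{l\in C}(1+\eta_l)\le s$. A variant never tunes more than $O(s)$ layers at once.
- We prove that its whole tradeoff between budget and risk is optimal unless P = NP. The main step shows that a subspace analogue of small-set expansion is NP-hard.
- We show that the training error without the penalty, which is the quantity bounded in [1], has no constant-factor approximation for any $\eta>0$.
- We deduce the exact thresholds for sparse least squares and for maximizing $R^2$.

Section 2 fixes the setting. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 the consequences for sparse regression. Section 6 concludes. The main proofs are in the appendices.

## 2 Problem Formulation

We are given a pretrained model $f_{\theta_0}$, data $(X,Y)$ with $n$ examples, and $L$ disjoint groups of parameters, which we call layers. Write $u=(u_1,\dots,u_L)$ for the displacement from $\theta_0$. It ranges over $\mathcal D=\{u:\|u_l\|\le r\text{ for all }l\}$, where $r=\infty$ is allowed. Regularized fine-tuning minimizes

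$$\Phi(u)=\mathcal L(\theta_0+u)+\frac\lambda2\|u\|^2,$$

where $\mathcal L$ is the training loss. The *risk* and the *gain* of a set $C\subseteq[L]$ are

$$\mathcal R(C)=\min\{\Phi(u):u\in\mathcal D,\ u_l=0\text{ for }l\notin C\},\qquad \mathcal G(C)=\mathcal R(\emptyset)-\mathcal R(C).$$

We assume that $\Phi$ is continuously differentiable and that, for known $\mu>0$ and $\kappa_l\ge1$, the following hold on $\mathcal D$.

**(A1)** The function $\Phi_0(u)=\Phi(u)-\frac\mu2\|u\|^2$ is convex.

**(A2)** If $h$ is supported on layer $l$, then $\Phi(u+h)\le\Phi(u)+\langle\nabla\Phi(u),h\rangle+\frac{\kappa_l\mu}2\|h\|^2$.

**Linearized fine-tuning.** Take the squared loss and $r=\infty$. Let $y=Y-f_{\theta_0}(X)$, let $J_l$ be the Jacobian of layer $l$, and put $J=[J_1,\dots,J_L]$, $S_l=J_lJ_l^\top$ and $S_C=\sum_{l\in C}S_l$. As in [1], a base set of parameters with kernel $K$ may always be tuned. Minimizing over the base parameters leaves

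$$\Phi(u)=\frac\lambda2(y-Ju)^\top(K+\lambda I)^{-1}(y-Ju)+\frac\lambda2\|u\|^2 .$$

Thus (A1) and (A2) hold with $\mu=\lambda$, $\Phi_0\ge0$ and

$$\kappa_l=1+\eta_l,\qquad \eta_l=\big\|(K+\lambda I)^{-1/2}S_l(K+\lambda I)^{-1/2}\big\|.$$

This is the parameter of [1] with the ridge included, which can only decrease it. The risk of $C$ and the training error of its minimizer are

$$\mathcal R(C)=\frac\lambda2\,y^\top(K+S_C+\lambda I)^{-1}y,\qquad \mathcal E(C)=\frac{\lambda^2}2\big\|(K+S_C+\lambda I)^{-1}y\big\|^2. \tag{1}$$

**Other losses and nonlinear models.** Consider a linearized model with a loss that is convex and $1$-smooth in the outputs, such as cross-entropy. It satisfies the assumptions with $\mu=\lambda$ and $\kappa_l=1+\|S_l\|/\lambda$. Under the Lipschitz conditions of [1], they also hold for the nonlinear network once $\lambda$ is large enough (Lemma 1). No linearization error is then incurred.

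## 3 Proximity to the Pretrained Model Makes Selection Tractable

We give each layer a fractional weight $p_l$ and set

$$H(u,p)=\Phi_0(u)+\frac\mu2\sum_l\frac{\|u_l\|^2}{p_l}.$$

If $p_l=0$, we require $u_l=0$ and omit the term. Consider the convex program

$$\min H(u,p)\quad\text{subject to}\quad p\in[0,1]^L,\quad \sum_l\kappa_lp_l\le s,\quad \|u_l\|\le rp_l. \tag{2}$$

Apart from the factors $\kappa_l$, this is the standard Boolean, or $k$-support, relaxation [15–17]. We show that charging $\kappa_l$ for layer $l$ allows it to be rounded with no loss.

**Theorem 1.** *Assume (A1) and (A2), and let $s\ge1$ be an integer. From a solution of (2), a deterministic procedure with $O(sL)$ evaluations of $\Phi$ finds a set $\hat C$ of at most $s$ layers such that, for every nonempty $C$,*

$$\mathcal G(\hat C)\ge\alpha\,\mathcal G(C),\qquad\text{where }\ \alpha=\min\Big\{1,\ \frac{s}{\sum_{l\in C}\kappa_l}\Big\}.$$

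*If $r=\infty$ and $\Phi_0\ge0$, then also $\mathcal R(\hat C)\le\mathcal R(C)/\alpha$. An additive error $\delta$ in solving (2) changes each guarantee by at most $\delta$.*

*Proof.* See Appendix B.

Suppose $\eta_l\le\eta$ for all $l$. Taking $s=\lceil(1+\eta)k\rceil$ matches the best $k$ layers, and taking $s=k$ loses at most a factor $1+\eta$. In the linearized problem, the algorithm needs only $y$ and the $n\times n$ kernels. It can therefore run before training, in time polynomial in the input size and $\log(1/\delta)$.

The rounding step (Lemma 2) is a version of Maurey's sampling argument, which was used for sparse optimization in [8]. Sampling with replacement can pick a layer twice and overpay the penalty. We avoid this with a splitting scheme in the style of Deville and Tillé [18], arranged so that smoothness is needed in only one layer at a time.

For a nonlinear network, solving (2) directly would involve all layers. The next theorem avoids this and weakens the convexity assumption.

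**Theorem 2.** *Let $r=\infty$, $1\le s<L$ and $0<\epsilon<1$. Assume (A2) with all $\kappa_l=\kappa$, and assume (A1) only on subspaces spanned by at most $10s/\epsilon$ layers. There is an algorithm that, in each round, tunes at most $9s/\epsilon$ layers to optimality and computes one full gradient. After $t$ rounds, a final tuning and rounding step returns $|\hat C|\le s$ such that, whenever $1\le|C|\le s$,*

$$\mathcal G(\hat C)\ge\big(1-e^{-\epsilon t/(9s)}\big)\min\Big\{1,\ \frac{(1-\epsilon)s}{\kappa|C|}\Big\}\,\mathcal G(C).$$

*Proof.* See Appendix C.

## 4 Layer Selection Meets Label Cover

A set of layers can be unusually good because their unwanted effects on the outputs cancel. We show that finding even a small part of such a cancellation is hard. Theorem 3 is the building block, and Theorem 4 is the main result of this section. Write $\mathbf 1_C$ for the indicator vector of $C$.

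**Theorem 3.** *For every $\epsilon>0$, given a rational orthogonal projection $P$ on $\mathbb R^L$ and an integer $k\le L$, it is NP-hard to distinguish the following cases.*

- *YES: some set $C$ of size $k$ has $\|(I-P)\mathbf 1_C\|^2\le\epsilon k$.*
- *NO: every set $C$ has $\|P\mathbf 1_C\|^2\le\epsilon(|C|+k)$.*

*One may require $k$ to be a perfect square larger than any fixed constant.*

*Proof.* See Appendix D.

The Small-Set Expansion Hypothesis asserts a similar gap for the random-walk matrix of a graph. Our matrix may have negative entries, which regression permits.

The reduction follows the framework of Guruswami, Raghavendra, Saket and Wu [19] and of Briët, Regev and Saket [20]. Label Cover constraints define a subspace of linear forms in random bits. A valid labeling gives forms that depend on a single bit. When no good labeling exists, almost all forms have only small coefficients and behave like Gaussians. This alone does not suffice, since a Gaussian has constant correlation with the indicator of its positive half.

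The new ingredient is to use bits of $T$ different biases at once. A single bit takes the values $0$ and $1$ at every bias. A form with small coefficients instead spreads its energy over $T$ different magnitudes, and an indicator can match only a bounded number of them.

**Theorem 4.** *Fix $\eta>0$, $1\le b<1+\eta$ and $\delta>0$, and put $\alpha=b/(1+\eta)$. Consider linearized instances with $K=0$, $\lambda=1$, one parameter per layer, and all $\eta_l\le\eta$. Given $k$, each of the following tasks is NP-hard.*

1. *Find $|\hat C|\le bk$ with $\mathcal R(\hat C)\le(1/\alpha-\delta)\min_{|C|\le k}\mathcal R(C)$.*
2. *Find $|\hat C|\le bk$ with $\mathcal G(\hat C)\ge(\alpha+\delta)\max_{|C|\le k}\mathcal G(C)$.*

*The second remains NP-hard when $\|\sum_lS_l\|\le\eta$.*

*Proof.* See Appendix E.

Up to rounding $bk$ to an integer, both guarantees of Theorem 1 are therefore optimal for every $\eta$ and every budget. The ratios in Theorem 4 depend on $K$ and $\lambda$ only through $K+\lambda I$. Taking $K=(1-\lambda)I$ with $\lambda$ small gives the same threshold for the unregularized $\eta$ of [1].

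The penalty must be part of the selection objective for any such guarantee to exist.

**Theorem 5.** *Fix $\eta>0$ and any constants $b,F\ge1$. On the class of instances in Theorem 4, it is NP-hard to find $|\hat C|\le bk$ with $\mathcal E(\hat C)\le F\min_{|C|\le k}\mathcal E(C)$.*

*Proof.* See Appendix F.

## 5 Exact Thresholds for Sparse Regression

**Corollary 1.** *Fix a rational $\kappa>1$. Given $k$, $\delta>0$ and rational $A,y$ with $I\preceq A^\top A\preceq\kappa I$, one can find in polynomial time a $\lceil\kappa k\rceil$-sparse $x$ with*

$$\|Ax-y\|^2\le\min_{\|z\|_0\le k}\|Az-y\|^2+\delta .$$

*For every fixed $1\le b<\kappa$, finding such an $x$ with at most $bk$ nonzero entries is NP-hard.*

*Proof.* Apply Theorem 1 to $\Phi(x)=\frac12\|Ax-y\|^2$ with $\mu=1$ and $\kappa_l=\kappa$. For hardness, take the instances of Theorem 4(2) with $\eta=\kappa-1$. Stack $J$ on top of $I$ to form $A$, and pad $y$ with zeros. Then $A^\top A=I+J^\top J$ has the required spectrum. Appendix E separates the YES and NO values by an inverse polynomial, and we take $\delta$ below that gap. ∎

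The condition number bounds every restricted condition number. Hence no polynomial-time algorithm guarantees sparsity $o(\kappa)k$ under either definition, unless P = NP. This proves the conjecture of [10].

**Corollary 2.** *Fix a rational $\lambda_0\in(0,1)$. Suppose that the Gram matrix of the normalized columns of $A$ has smallest eigenvalue at least $\lambda_0$. The best $R^2$ over $k$ columns can be approximated within a factor $\lambda_0$ in polynomial time, up to arbitrarily small additive error. Any larger constant factor is NP-hard.*

*Proof.* The value $R^2$ is proportional to the gain and does not depend on column scaling. With unit columns, Theorem 1 applies with $\mu=\lambda_0$, $\kappa_l=1/\lambda_0$ and $s=k$. The hard matrices of Corollary 1, with $\kappa=1/\lambda_0$, have squared column norms at most $\kappa$. Their normalized Gram matrices are thus at least $\lambda_0I$, and Theorem 4(2) applies with $b=1$. ∎

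This improves the factor $1-e^{-\lambda_0}$ and shows that no further improvement is possible. Theorem 2 extends both upper bounds to restricted eigenvalues of order $10s/\epsilon$, at the cost of a factor $1-\epsilon$.

## 6 Conclusion and Limitations

The spectral perturbation caused by a layer has an exact computational meaning. An efficient algorithm can match any set of layers by paying $1+\eta_l$ for each member, and in the worst case no efficient algorithm pays less.

The results concern the training objective, and we make no claim about test error. The guarantee is weak when $\eta$ is large. The lower bounds are worst-case statements about many candidate groups, so a particular model may be easier. For nonlinear networks, the penalty must dominate the negative curvature of the loss. Theorem 2 needs restricted convexity on larger supports than [9, 10]. We report no experiments.

## References

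[1] Z. Rahimi Afzal, T. Esmaeilbeig, M. Soltanalian, M. I. Ohannessian. Linearization explains fine-tuning in large language models. NeurIPS 2025; arXiv:2602.08239.

[2] Y. Lee et al. Surgical fine-tuning improves adaptation to distribution shifts. ICLR 2023.

[3] Y.-L. Sung, V. Nair, C. Raffel. Training neural networks with fixed sparse masks. NeurIPS 2021.

[4] X. Li, Y. Grandvalet, F. Davoine. Explicit inductive bias for transfer learning with convolutional networks. ICML 2018.

[5] Y. Xu et al. Understanding and guiding layer placement in parameter-efficient fine-tuning of large language models. arXiv:2602.04019.

[6] G. Rostami, P.-H. Chen, M. S. Hosseini. Fisher-guided progressive parameter selection for adaptive fine-tuning. arXiv:2606.10196.

[7] B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.

[8] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

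[9] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. Information and Inference, 2020.

[10] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. JMLR, 2021.

[11] A. Das, D. Kempe. Submodular meets spectral. ICML 2011.

[12] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT 2015.

[13] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. Preprint, 2026. Cited from memory; not used in any proof.

[14] P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.

[15] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS 2012.

[16] M. Pilanci, M. J. Wainwright, L. El Ghaoui. Sparse learning via Boolean relaxations. Math. Program., 2015.

[17] W. Xie, X. Deng. Scalable algorithms for the sparse ridge regression. SIAM J. Optim., 2020.

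[18] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.

[19] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms, 2016.

[20] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing, 2017.

## Appendix A. Definitions and Lemmas

**Lemma 1.** *Let $\mathcal L=\frac12\|f_\theta(X)-Y\|^2$. Suppose that on $\theta_0+\mathcal D$ the residual has norm at most $B$, the Jacobian is $\mathrm{Lip}(\nabla f)$-Lipschitz, and the kernel of layer $l$ has norm at most $\beta_l$. If $\lambda>\rho:=B\,\mathrm{Lip}(\nabla f)$, then (A1) and (A2) hold with*

$$\mu=\lambda-\rho,\qquad \kappa_l=\frac{\lambda+\rho+\beta_l}{\lambda-\rho}.$$

*Proof.* Put $\Delta=f_{\theta+h}(X)-f_\theta(X)$. Then

$$\mathcal L(\theta+h)-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),h\rangle=\langle f_\theta(X)-Y,\ \Delta-\nabla f_\theta(X)h\rangle+\tfrac12\|\Delta\|^2 .$$

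The first term is at most $\frac\rho2\|h\|^2$ in absolute value. The second is nonnegative, and is at most $\frac{\beta_l}2\|h\|^2$ when $h$ is supported on layer $l$. ∎

**Lemma 2.** *Let $\phi$ be convex and continuously differentiable on $[0,1]^L$. Suppose that*

$$\phi(z+xe_l)\le\phi(z)+x\,\partial_l\phi(z)+\tfrac12b_lx^2$$

*whenever both points lie in the cube. Let $q\in[0,1]^L$ have $\sum_lq_l\le s$, with $s$ a positive integer. With $O(sL)$ evaluations of $\phi$, one can find $z\in\{0,1\}^L$ with $\sum_lz_l\le s$ and*

$$\phi(z)\le\Psi(q):=\phi(q)+\frac12\sum_{l:\,q_l<1}b_lq_l .$$

*Proof.* Let $A=\{l:0<q_l<1\}$. If $A$ is empty, take $z=q$. Otherwise we construct a random $q'$ with at most $L+1$ outcomes and $\mathbb E\Psi(q')\le\Psi(q)$, and move to the best outcome.

*Case 1: $\sum_{l\in A}q_l\le1$.* Let $o$ be $q$ with the coordinates in $A$ set to zero. Take $q'=o+e_l$ with probability $q_l$ for $l\in A$, and $q'=o$ otherwise. Every outcome is Boolean, with at most $\lceil\sum_lq_l\rceil\le s$ ones. Smoothness and then convexity give

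$$\mathbb E\Psi(q')=\mathbb E\phi(q')\le\phi(o)+\langle\nabla\phi(o),q-o\rangle+\frac12\sum_{l\in A}b_lq_l\le\Psi(q).$$

*Case 2: $\sum_{l\in A}q_l>1$.* Add up coordinates in $A$ until the sum first exceeds one. Let $j$ be the last index used and $I$ the set of earlier ones. Put

$$m=\sum_{i\in I}q_i,\qquad t=m+q_j-1,\qquad \bar e=\frac1m\sum_{i\in I}q_ie_i,\qquad a=\frac{1-m}{1-t}.$$

Then $0<t<m\le1$ and $0\le a<1$. Let $o$ be $q$ with the coordinates in $I\cup\{j\}$ set to zero, and take

$$q'=\begin{cases}o+e_j+t\bar e&\text{with probability }a,\\ o+te_j+e_i&\text{with probability }(1-a)q_i/m,\quad i\in I.\end{cases}$$

Since $at+1-a=m$ and $a+(1-a)t=q_j$, we have $\mathbb Eq'=q$. Each outcome preserves the coordinate sum and has exactly one new coordinate equal to one. Call its index $\iota$.

Let $\ell$ be the tangent affine function of $\phi$ at $o+te_j+t\bar e$. The first outcome differs from this point only in coordinate $j$, so

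$$\phi(o+e_j+t\bar e)\le\ell(o+e_j+t\bar e)+\tfrac12b_j .$$

For the other outcomes, let $\psi(x)=\phi(o+te_j+x\bar e)$. Smoothness at $o+te_j$ gives

$$\sum_{i\in I}\frac{q_i}m\,\phi(o+te_j+e_i)\le\psi(0)+\psi'(0)+\frac12\sum_{i\in I}\frac{q_i}mb_i .$$

Convexity gives $\psi(0)+t\psi'(0)\le\psi(t)$ and $\psi'(0)\le\psi'(t)$. Hence

$$\psi(0)+\psi'(0)\le\psi(t)+(1-t)\psi'(t)=\ell(o+te_j+\bar e).$$

Averaging over all outcomes,

$$\mathbb E\phi(q')\le\ell(q)+\tfrac12\mathbb Eb_\iota\le\phi(q)+\tfrac12\mathbb Eb_\iota .$$

Because $\mathbb Eq'=q$, the second term of $\Psi$ falls by exactly $\frac12\mathbb Eb_\iota$ in expectation. Thus $\mathbb E\Psi(q')\le\Psi(q)$.

Case 2 occurs at most $s$ times, and Case 1 ends the procedure. ∎

**Lemma 3.** *If $(u,p)$ is feasible for (2), Lemma 2 yields $|\hat C|\le s$ with $\mathcal R(\hat C)\le H(u,p)$. Assumption (A1) is needed only on the layers with $p_l>0$.*

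*Proof.* Discard the layers with $p_l=0$. Put $q_l=\min\{1,\kappa_lp_l\}$ and $w_l=u_l/q_l$. Then $\sum_lq_l\le s$, and $\|w_l\|\le r$ because $q_l\ge p_l$. The function

$$\phi(z)=\Phi_0\big((z_lw_l)_l\big)+\frac\mu2\sum_lz_l\|w_l\|^2$$

satisfies Lemma 2 with $b_l=(\kappa_l-1)\mu\|w_l\|^2$. At a Boolean $z$ it equals $\Phi((z_lw_l)_l)$. The support $\hat C$ of the resulting $z$ therefore satisfies

$$\mathcal R(\hat C)\le\Phi_0(u)+\frac\mu2\sum_{q_l=1}\|u_l\|^2+\frac\mu2\sum_{q_l<1}\frac{\kappa_l\|u_l\|^2}{q_l}\le H(u,p).\qquad∎$$

A *Label Cover* instance consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[m]\to[m']$ for each edge $e$ and endpoint $v$. A labeling $i:V\to[m]$ satisfies $e=vw$ if $\pi_{e,v}(i(v))=\pi_{e,w}(i(w))$. We use the following published result.

**Fact (Smooth Label Cover [19]; see also [20]).** *For every $\zeta>0$ there is an integer $d$ such that, for every $\gamma>0$, there are $m,m'$ with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges. This holds for instances in which:*

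- *every fibre of every $\pi_{e,v}$ has at most $d$ elements;*
- *for every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
- *any set containing a fraction $\beta$ of the vertices spans at least a $\beta^2/2$ fraction of the edges.*

Call a family $(c_v)_{v\in V}$ of vectors in $\mathbb R^m$ *consistent* if, for all $e=vw$ and $a\in[m']$,

$$\sum_{i\in\pi_{e,v}^{-1}(a)}c_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(a)}c_{w,i}.$$

The next lemma is the standard decoding argument of [19, 20], included for completeness.

**Lemma 4.** *Let $0<\tau<1$, $\zeta=\tau^8/2^{11}$ and $\gamma=\tau^8/(2^{14}d^4)$. In a NO instance, every consistent family with $\mathbb E_v\|c_v\|^2\le1$ has $\|c_v\|_\infty>\tau$ on at most a $\tau$ fraction of the vertices.*

*Proof.* Suppose not. By Markov's inequality, the set $U$ of vertices with $\|c_v\|_\infty>\tau$ and $\|c_v\|^2\le2/\tau$ has density at least $\tau/2$. It spans at least a $\tau^2/8$ fraction of the edges. For $v\in U$, put

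$$A_v=\{i:|c_{v,i}|\ge\tau/(4d)\},\qquad B_v=\{i:|c_{v,i}|\ge\tau/2\}.$$

Then $|A_v|\le32d^2/\tau^3$ and $1\le|B_v|\le8/\tau^3$. Delete each edge whose map at an endpoint $v\in U$ is not injective on $A_v$. By smoothness and regularity, this deletes at most a $\gamma(32d^2/\tau^3)^2=\tau^2/16$ fraction of all edges.

Let $e=vw$ be a remaining edge inside $U$, and take $i$ with $|c_{v,i}|>\tau$. The other labels in its fibre lie outside $A_v$, so the fibre sum exceeds $3\tau/4$ in absolute value. The corresponding fibre at $w$ has the same sum. It contains at most one label of $A_w$, and its other labels contribute at most $\tau/4$. Hence it contains a label of $B_w$.

Label each $v\in U$ independently and uniformly from $B_v$. The expected fraction of satisfied edges is at least $(\tau^2/16)(\tau^6/64)>\zeta$, a contradiction. ∎

For $T\ge2$, let $\Omega=[T]\times\{0,1\}^m$. Let $\mathbb P_j$ be the law of $m$ independent bits of mean $2^{-j}$. For $c\in\mathbb R^m$, define a measure and a function on $\Omega$ by

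$$\nu(j,x)=\frac{2^j}T\,\mathbb P_j(x),\qquad F_c(j,x)=\sum_ic_i(x_i-2^{-j}).$$

The total mass $M=\frac1T\sum_{j=1}^T2^j\ge1$ does not depend on $m$. Direct computation gives

$$\tfrac12\|c\|^2\le\int F_c^2\,d\nu\le\|c\|^2,\qquad \int x_i\,d\nu=1,\qquad \int(x_i-F_{e_i})^2\,d\nu\le\frac1T. \tag{3}$$

**Lemma 5.** *For every $z:\Omega\to[0,1]$, writing $\nu(z)=\int z\,d\nu$,*

$$\Big|\int zF_c\,d\nu\Big|\le13\|c\|\sqrt{\nu(z)/T}+M\sqrt{\|c\|_\infty\|c\|}.$$

*Proof.* We may assume $\nu(z)>0$. Under $\mathbb P_j$, the centered bits are independent, with second and fourth moments at most $2^{-j}$. So $\mathbb E_jF_c^4\le3\cdot4^{-j}\|c\|^4+\|c\|_\infty^2\|c\|^2$, and

$$(\mathbb E_jF_c^4)^{1/4}\le3^{1/4}2^{-j/2}\|c\|+\sqrt{\|c\|_\infty\|c\|}. \tag{4}$$

Put $a_j=T\nu(z)2^{-j}$. Then $\mathbb E_jz\le\min\{1,a_j\}$. Since $z^{4/3}\le z$, Hölder's inequality gives

$$|\mathbb E_jzF_c|\le\min\{1,a_j\}^{3/4}(\mathbb E_jF_c^4)^{1/4}.$$

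Multiply by $2^j/T$ and sum over $j$. The second term of (4) contributes at most $M\sqrt{\|c\|_\infty\|c\|}$. Using $2^{j/2}=\sqrt{T\nu(z)/a_j}$, the first contributes at most

$$3^{1/4}\|c\|\sqrt{\nu(z)/T}\ \sum_j\min\{a_j^{-1/2},a_j^{1/4}\}.$$

The $a_j$ form a geometric sequence of ratio $1/2$. The last sum is thus at most $(1-2^{-1/2})^{-1}+(1-2^{-1/4})^{-1}<9.8$, and $3^{1/4}\cdot9.8<13$. ∎

## Appendix B. Proof of Theorem 1

By Lemma 3, it suffices to bound the value of (2). Let $u^*$ attain $\mathcal R(C)$. The pair $(\alpha u^*,\alpha\mathbf 1_C)$ is feasible, and convexity of $\Phi_0$ gives

$$H(\alpha u^*,\alpha\mathbf 1_C)=\Phi_0(\alpha u^*)+\frac{\alpha\mu}2\|u^*\|^2\le\Phi(0)-\alpha\,\mathcal G(C). \tag{5}$$

If $r=\infty$, the pair $(u^*,\alpha\mathbf 1_C)$ is also feasible. When $\Phi_0\ge0$, its value is

$$\Phi_0(u^*)+\frac\mu{2\alpha}\|u^*\|^2\le\frac{\mathcal R(C)}\alpha .$$

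Lemma 3 applies to every feasible pair, so an error in solving (2) carries over additively. ∎

In the linearized problem, put $v=(K+\lambda I+\sum_lp_lS_l)^{-1}y$. The minimum of $H(\cdot,p)$ equals $\frac\lambda2y^\top v$ and is attained at $u_l=p_lJ_l^\top v$. This minimum is a smooth convex function of $p$, which the ellipsoid method minimizes over the polytope in polynomial time. Rational upper bounds may be used for the $\kappa_l$. Rounding needs only $J_lu_l=p_lS_lv$ and $\|u_l\|^2=p_l^2v^\top S_lv$.

## Appendix C. Proof of Theorem 2

Put

$$N=\lceil8\kappa/\epsilon\rceil,\qquad \omega=\lfloor Ns/\kappa\rfloor/N,\qquad \xi=2(\kappa-1)/N\le\epsilon/4 .$$

Then $N\omega\le9s/\epsilon$ and $(1-\epsilon/8)s/\kappa\le\omega\le s/\kappa$. We maintain $p\in[0,1]^L$ with entries in $\frac1N\mathbb Z$ and sum $\omega$, starting from any such vector. Its support has at most $9s/\epsilon$ elements.

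**One round.** Compute the minimizer $u$ of $H(\cdot,p)$, with value $h(p)\le\Phi(0)$. Set $g=\nabla\Phi_0(u)$ and $\sigma_l=\|g_l\|^2/(2\mu)$. Optimality gives

$$u_l=-p_lg_l/\mu,\qquad h(p)=\Phi_0(u)+\sum_lp_l\sigma_l .$$

Let $i$ maximize $\sigma_l$ subject to $p_l<1$, and let $j$ minimize it subject to $p_l>0$. Put $\Delta=(1-\xi)\sigma_i-(1+\xi)\sigma_j$. If $\Delta>0$, move mass $1/N$ from $p_j$ to $p_i$. Otherwise leave $p$ unchanged.

**Progress.** Let $v=-g_i/(N\mu)$ and $v'=g_j/(N\mu)$, supported on layers $i$ and $j$. Convexity and (A2) give

$$\Phi_0(u+v+v')\le\tfrac12\Phi_0(u+2v)+\tfrac12\Phi_0(u+2v')\le\Phi_0(u)-\frac2N(\sigma_i-\sigma_j)+\frac\xi N(\sigma_i+\sigma_j).$$

At $u+v+v'$ and the new weights, the penalty in $H$ has changed by $(\sigma_i-\sigma_j)/N$. So a move decreases $h$ by at least $\Delta/N$.

**Comparison.** Fix $C$ with minimizer $u^*$. Put $\alpha=\min\{1,(1-\epsilon)s/(\kappa|C|)\}$, $u^\circ=\alpha u^*$, $p^\circ=\alpha\mathbf 1_C$ and $h^\circ=\Phi(0)-\alpha\mathcal G(C)$. The mass $\omega^\circ=\alpha|C|$ satisfies $\omega^\circ\le\frac{1-\xi}{1+\xi}\,\omega$.

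The supports of $p$ and $p^\circ$ together have at most $10s/\epsilon$ layers. By (5), convexity, and completing the square,

$$h^\circ\ge\Phi_0(u)+\langle g,u^\circ-u\rangle+\frac\mu2\sum_{l\in C}\frac{\|u_l^\circ\|^2}{p_l^\circ}\ge h(p)-\sum_l(p_l^\circ-p_l)\sigma_l .$$

Let $a=\sum_l(p_l^\circ-p_l)_+\le\omega^\circ$. Since $\omega-\omega^\circ\ge\frac{2\xi}{1-\xi}a$, the choice of $i$ and $j$ gives

$$h(p)-h^\circ\le a\sigma_i-(a+\omega-\omega^\circ)\sigma_j\le\frac{a\Delta}{1-\xi}\le\omega\max\{\Delta,0\}.$$

While $h(p)>h^\circ$, each round therefore multiplies the gap by at most $1-1/(N\omega)\le e^{-\epsilon/(9s)}$. The initial gap is at most $\alpha\mathcal G(C)$, and $h$ never increases. Since $\kappa\omega\le s$, Lemma 3 applied to the final pair completes the proof. ∎

## Appendix D. Proof of Theorem 3

Assume $\epsilon<1$. Choose $T=\lceil676/\epsilon\rceil$, which fixes $M$, and then $\tau=\epsilon/(16M^2)$. Take a Smooth Label Cover instance with the parameters of Lemma 4. All of these parameters, including $m$, are constants.

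**Construction.** Let $D$ be a multiple of $T2^{Tm}$. For each $(v,j,x)\in V\times\Omega$, create $D\nu(j,x)$ coordinates, and put $k=D|V|$. A polynomially bounded choice of $D$ makes $k$ a perfect square above any fixed constant. There are $L=Mk$ coordinates.

To a consistent family $(c_v)$, associate the vector $F\in\mathbb R^L$ that equals $F_{c_v}(j,x)$ on the copies of $(v,j,x)$. These vectors form a rational subspace. Its orthogonal projection $P$ is computable in polynomial time.

**YES case.** Let $i(\cdot)$ satisfy all edges. The family $c_v=e_{i(v)}$ is consistent. Let $C$ consist of all copies of the triples with $x_{i(v)}=1$. By (3), $|C|=k$ and

$$\|(I-P)\mathbf 1_C\|^2\le\|\mathbf 1_C-F\|^2\le k/T\le\epsilon k .$$

**NO case.** Fix any $C$. Let $z_v(j,x)$ be the fraction of the copies of $(v,j,x)$ that lie in $C$, so that $\mathbb E_v\nu(z_v)=|C|/k$. Take any nonzero $F$ in the subspace, scaled so that $\mathbb E_v\|c_v\|^2=1$. Then $\|F\|^2\ge k/2$ by (3), and

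$$\frac1k\langle\mathbf 1_C,F\rangle=\mathbb E_v\int z_vF_{c_v}\,d\nu .$$

By Lemma 5 and Cauchy–Schwarz, the vertices with $\|c_v\|_\infty\le\tau$ contribute at most $13\sqrt{|C|/(kT)}+M\sqrt\tau$ in absolute value.

By Lemma 4, the other vertices have density at most $\tau$. At each of them, the integral is at most $\sqrt M\|c_v\|$ in absolute value. Their total contribution is thus at most $\sqrt{M\tau}\le M\sqrt\tau$. Hence

$$\frac{\langle\mathbf 1_C,F\rangle^2}{\|F\|^2}\le2k\Big(13\sqrt{\frac{|C|}{kT}}+2M\sqrt\tau\Big)^2\le\frac{676|C|}T+16M^2\tau k\le\epsilon(|C|+k).$$

The supremum of the left side over $F$ is $\|P\mathbf 1_C\|^2$. ∎

## Appendix E. Proof of Theorem 4

Take $(P,k)$ from Theorem 3 and put $Q=I-P$. For positive rationals $a,c$ with $a^2+c^2\le\eta$, define

$$J=\begin{pmatrix}a\mathbf 1^\top\\ cQ\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix}. \tag{6}$$

Each column is a layer, and $\eta_l=a^2+c^2Q_{ll}\le\eta$. The instance is realized exactly by a residual network whose inputs are the rows of $J$. Its $l$-th block adds $u_l$ times input coordinate $l$ to the output.

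Let $W=I+c^2Q$. Then $2\Phi(u)=(1-a\mathbf 1^\top u)^2+u^\top Wu$. The Sherman–Morrison formula gives

$$2\mathcal R(C)=\frac1{1+a^2\Gamma(C)},\qquad \Gamma(C)=\mathbf 1^\top(W_{CC})^{-1}\mathbf 1, \tag{7}$$

where $W_{CC}$ is the principal submatrix on $C$.

In the YES case, Cauchy–Schwarz shows that the given set has

$$\Gamma(C)\ge\frac{k^2}{\mathbf 1_C^\top W\mathbf 1_C}\ge g_1k,\qquad g_1=\frac1{1+\eta\epsilon}.$$

For the NO case, note that $W_{CC}=(1+c^2)I-c^2P_{CC}$ and $0\preceq P_{CC}\preceq I$. For $x\in[0,1]$, convexity gives

$$\frac1{1+c^2-c^2x}\le\frac1{1+c^2}+x .$$

Apply this to the eigenvalues of $P_{CC}$. Every $C$ with $|C|\le bk$ then has

$$\Gamma(C)\le\frac{|C|}{1+c^2}+\|P\mathbf 1_C\|^2\le g_0k,\qquad g_0=\frac b{1+c^2}+\epsilon(b+1).$$

As $c^2\uparrow\eta$ and $\epsilon\downarrow0$, the ratio $g_0/g_1$ tends to $\alpha<1$. Fix $c^2<\eta$ and $\epsilon$ so that $g_0<g_1$, $g_1/g_0>1/\alpha-\delta$ and $g_0/g_1<\alpha+\delta$. Write $t=a^2k$.

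**Part 1.** By (7), the ratio of any NO risk to the YES risk is at least $(1+tg_1)/(1+tg_0)$. This exceeds $1/\alpha-\delta$ when $t$ is a large enough constant, which we take to be a perfect square. For $k$ a large perfect square, $a=\sqrt{t/k}$ is rational and $a^2\le\eta-c^2$. An algorithm for the first task would therefore distinguish the two cases.

**Part 2.** Take $a=a_0/L$ for a small rational constant $a_0>0$, so that $t\le a_0^2$. By (7), the ratio of any NO gain to the YES gain is at most $(1+t)g_0/g_1$. For small $a_0$ this is below $\alpha+\delta$, and

$$\Big\|\sum_lS_l\Big\|=\|J^\top J\|\le c^2+a^2L\le\eta .$$

An algorithm for the second task would again distinguish the cases. Their risks differ by at least $t(g_1-g_0)/(2(1+t)^2)=\Omega(L^{-2})$, which is the gap used in Corollary 1. ∎

## Appendix F. Proof of Theorem 5

Use (6) with a rational $c>0$ satisfying $c^2<\eta$. Fix a perfect square $t>\max\{64bF/c^2,\ 4\sqrt F\}$. Choose $\epsilon$ with $\eta t\epsilon\le1$ and $(b+1)t\epsilon\le1/16$. Put $a=\sqrt{t/k}$, with $k$ large enough that $a^2+c^2\le\eta$.

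In the YES case, the given set satisfies $(I+S_C)y=(1+t)y+w$, where $w=(0,\ acQ\mathbf 1_C)$ and $\|w\|^2\le\eta t\epsilon\le1$. Therefore

$$(I+S_C)^{-1}y=\frac{y-(I+S_C)^{-1}w}{1+t},$$

and (1) gives $2\mathcal E(C)\le4/t^2$.

In the NO case, let $|C|\le bk$ and let $u$ attain $\mathcal R(C)$. Since $\Phi(u)\le\Phi(0)=1/2$, we have $\|u\|\le1$. Moreover,

$$2\mathcal E(C)=(1-a\mathbf 1^\top u)^2+c^2\|Qu\|^2 .$$

If $a\mathbf 1^\top u\le1/2$, this is at least $1/4$. Otherwise,

$$\frac12<a\langle\mathbf 1_C,Qu\rangle+a\langle P\mathbf 1_C,u\rangle\le\sqrt{bt}\,\|Qu\|+\frac14,$$

so $\|Qu\|^2\ge1/(16bt)$. In either case,

$$2\mathcal E(C)\ge\min\Big\{\frac14,\ \frac{c^2}{16bt}\Big\}>\frac{4F}{t^2}.$$

An $F$-approximation would thus distinguish the two cases of Theorem 3. ∎
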